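\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp computational phase transition at the overparametrization threshold\\ of universal one-dimensional quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Numerical experiments suggest that a Quantum Neural Network (QNN) becomes easy to train once its number of parameters $M$ passes the value $M_c$ at which the rank of the quantum Fisher information matrix saturates. Here we prove that the worst-case complexity of training changes at this point. We treat the hardware-efficient ansatz on a chain of $n$ qubits, and every universal, spatially periodic ansatz on a chain that is built from local Pauli rotations with independent angles. The task is to minimize the energy of a Hamiltonian given as a $d\times d$ matrix, with $d=2^n$. Fix any $\eps>0$ and let $n$ be large. When $d^\eps\le M\le(1-\eps)M_c$, the task is NP-hard under randomized reductions at accuracy $1/\poly(d)$. When $M\ge(1+\eps)M_c$, a randomized algorithm solves it in time $\poly(d,M)$. The algorithm is algebraic and does not use gradient descent. It rests on a synthesis theorem: with $1+o(1)$ times the number of parameters that saturates the corresponding Fisher rank, these QNNs reach every state, and every unitary, exactly. For the hardware-efficient ansatz the two thresholds are $(2+o(1))2^n$ and $(1+o(1))4^n$. This proves the asymptotic form of a conjecture on parameter-optimal brick-wall circuits.
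\end{abstract}

\maketitle

\section{Introduction}

The difficulty of training a neural network does not simply grow with its size. Fitting a very small network is NP-hard~\cite{blum}, while a sufficiently wide one can be fitted efficiently~\cite{du}. It is natural to ask where the change takes place, and whether some property of the model predicts it.

For Quantum Neural Networks (QNNs)~\cite{review} there is a precise candidate. Simulations show an abrupt improvement in training as the circuit is made deeper~\cite{kiani,wiersema}. Larocca, Ju, Garc\'ia-Mart\'in, Coles and Cerezo~\cite{larocca} proposed that this happens at the number of parameters $M_c$ where the Quantum Fisher Information Matrix (QFIM) reaches its largest possible rank. They bounded that rank by the dimension of the Dynamical Lie Algebra (DLA). Following Ref.~\cite{kiani}, they described the onset as a computational phase transition, and they supported this description numerically.

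Rigorous results exist on both sides of the proposed transition, but they do not meet at $M_c$. Training is NP-hard for circuits chosen for the purpose of the reduction~\cite{bittel,koh}. Convergence has been proved for circuits interleaved with Haar-random unitaries~\cite{you}, and under a local surjectivity assumption~\cite{wiedmann}. Random-matrix models predict a change in the distribution of local minima~\cite{anschuetz}.

There is also a more basic gap. A saturated QFIM says that the circuit reaches an open set of states. It does not say that the solution is among them. Wierichs, Kottmann and Killoran~\cite{wierichs} conjectured that a brick-wall circuit with $4^n-1$ parameters reaches every unitary, and gave numerical evidence for $n\le5$. Standard synthesis methods choose their own gate positions and exceed the counting bound~\cite{smb} by a constant factor~\cite{sbm,krol}; see Ref.~\cite{kang} for recent improvements. Depth-optimal constructions are likewise optimal up to constants~\cite{yaz,yzz}. To locate a transition one cannot afford to lose any constant factor.

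In this work we prove that the transition exists and lies at $M_c$, for a class of universal QNNs on a chain that includes the hardware-efficient ansatz of Ref.~\cite{larocca}. For Hamiltonians given as explicit matrices, training to inverse-polynomial accuracy is NP-hard, under randomized reductions, at $(1-\eps)M_c$ parameters. At $(1+\eps)M_c$ parameters it takes randomized polynomial time in the size of the matrix. Thus $M_c$ plays the role for these QNNs that the uniqueness threshold plays for approximate counting in the hard-core model~\cite{weitz,sly}.

\section{Results}

\subsection{Quantum Neural Networks}

We consider $n$ qubits on a line and write $d=2^n$. A QNN is a circuit $U(\thv)$ with $L$ layers of identical structure and $M$ independent angles.

\begin{definition}[Admissible ansatz]\label{def:adm}
An ansatz is admissible if it has one of the following forms.

(a) There are a period $p$ and traceless Hermitian operators $h_1,\dots,h_K$, all independent of $n$. Each $h_k$ acts on at most $p$ consecutive sites, and has entries in $\mathbb{Q}[i]$ and integer eigenvalues. For $k=1,\dots,K$ in turn, a layer applies $e^{-i\theta h}$ for every translate $h$ of $h_k$ by a multiple of $p$ that fits in the chain. Each gate has its own angle. The DLA, which is the Lie algebra generated by the operators $ih$, equals $\mathfrak{su}(2^n)$ for all large $n$.

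(b) The ansatz is the Hardware-Efficient Ansatz (HEA). It starts with an $R_y$ and an $R_x$ rotation on every qubit. A layer applies CZ gates on the odd bonds and then on the even bonds, and each CZ is followed by $R_y$ and $R_x$ on both of its qubits. Thus $M=2n+L(4n-4)$.
\end{definition}

Pauli strings satisfy the conditions on the individual $h_k$ in (a).

We study two tasks. In the Variational Quantum Eigensolver (VQE), the QNN acts on $\ket{0}=\ket{0}^{\otimes n}$. In unitary compilation, it acts on half of a maximally entangled state. The rank of the QFIM is the rank of the differential of the map from $\thv$ to the output state modulo phase. Its largest possible value is $R=2d-2$ for VQE and $R=d^2-1$ for compilation.

\begin{definition}[Overparametrization threshold~\cite{larocca}]
For either task, $L_c$ is the smallest depth at which the QFIM has rank $R$ for some $\thv$, and $M_c$ is the number of parameters at that depth.
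\end{definition}

\begin{definition}[Training problem]\label{def:train}
The input is a Hermitian $d\times d$ matrix $H$ with entries in $\mathbb{Q}[i]$ and $\|H\|\le1$, and an accuracy $\eta>0$. The output is a vector $\thv$ at which the loss
\begin{equation}
E(\thv)=\bra{0}U^\dagger(\thv)HU(\thv)\ket{0}
\end{equation}
is within $\eta$ of its minimum over all angles.
\end{definition}

Near the threshold, the list of angles already has length of order $d$. We therefore measure running times in terms of $d$, leaving implicit a polynomial dependence on the bit length of the entries. On this scale it is easy to evaluate the loss and to diagonalize $H$, so any hardness comes from the ansatz.

\subsection{Fisher density}

Some of the angles in a circuit may be redundant. The following constant measures the number of useful angles per qubit and per layer.

\begin{definition}[Fisher density]
Let $\rho(n,L)$ be the maximum over $\thv$ of the QFIM rank for compilation. For the HEA, allow arbitrary single-qubit gates in this definition and put $p=2$. The Fisher density is
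\begin{equation}\label{eq:kappa}
\kappa=\liminf_{T\to\infty}\frac{\rho(T^2,T)}{T^3},
\end{equation}
where $T$ runs over the even multiples of $p$.
\end{definition}

The number $\rho$ is the accessible dimension of Ref.~\cite{haferkamp}. Equation~\eqref{eq:kappa} involves only circuits that are much shallower than they are wide. We will see that it nevertheless governs circuits of exponential depth.

\subsection{Theoretical Results}

We now state our three theorems. The Methods section explains the ideas, and the Supplementary Information contains the full proofs. The first theorem is a synthesis result that wastes only a vanishing fraction of the useful angles.

\begin{theorem}\label{thm:1}
Every admissible ansatz has $0<\kappa<\infty$, and the HEA has $\kappa=4$. For every $\eps>0$ and all large $n$, the following hold up to a global phase.

(i) If $L\ge(1+\eps)\,d^2/(\kappa n)$, every $n$-qubit unitary equals $U(\thv)$ for some $\thv$.

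(ii) If $L\ge(1+\eps)\,2d/(\kappa n)$, every $n$-qubit pure state equals $U(\thv)\ket0$ for some $\thv$.

In both cases a randomized classical algorithm, given the entries of the target, computes angles that reproduce it with error at most $\eta$ in expected time $\poly(d,L,\log(1/\eta))$.
\end{theorem}

For the HEA, part (i) says that $(1+o(1))4^n$ parameters suffice. This is the conjecture of Ref.~\cite{wierichs} up to the factor $1+o(1)$. The gate positions are fixed in advance, all gates are between neighbors, and there are no ancillas.

The second theorem identifies these depths with the overparametrization threshold.

\begin{theorem}\label{thm:2}
For every admissible ansatz and for both tasks,
\begin{equation}
L_c=(1+o(1))\frac{R}{\kappa n}.
\end{equation}
In particular, the HEA has $M_c=(1+o(1))R$.
\end{theorem}

Below $M_c$ the reachable targets have measure zero, by Sard's theorem. Theorems~\ref{thm:1} and~\ref{thm:2} show that at $(1+\eps)M_c$ every target is reachable. Note that $M_c$ need not be close to $R$. If a brick-wall layer applies all fifteen two-qubit Pauli rotations on each bond, merging single-qubit factors gives $\kappa\le9$, and so $M_c\ge(5/3-o(1))R$.

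Our main result is that the complexity of training follows $M_c$.

\begin{theorem}\label{thm:3}
Fix an admissible ansatz and $0<\eps<1$. Let $M_c$ be the threshold for VQE, and let the depth $L=L(n)$ be computable in time $\poly(d)$.

(i) If $M\ge(1+\eps)M_c$ and $n$ is large, the training problem can be solved for every $H$ in expected time $\poly(d,M,\log(1/\eta))$.

(ii) If $d^\eps\le M\le(1-\eps)M_c$ for all large $n$, there is a constant $C$ such that the training problem with $\eta=d^{-C}$ is NP-hard under randomized polynomial-time reductions.
\end{theorem}

In part (ii) the ansatz and the depth function are fixed beforehand, and the instance is encoded in $H$. A randomized polynomial-time algorithm in this regime would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Discussion}

The threshold $M_c$ is defined by a local condition, the rank of a matrix at one point of the landscape. For admissible ansatzes we have shown that it also marks two global changes, up to a factor $1+o(1)$. The reachable set grows from a null set to the whole space. Worst-case VQE training on explicit Hamiltonians passes from NP-hard to polynomial time. This gives a complexity-theoretic meaning to the transition proposed in Ref.~\cite{larocca}.

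The results have limits. Our algorithm constructs a minimizer directly, so it says nothing about local minima or about the convergence of gradient descent. The hard Hamiltonians are not local. We prove hardness for VQE and not for compilation. Finally, the statements are asymptotic, and the construction is not practical at small $n$.

Several questions remain. We do not determine the width of the critical window, and we do not prove the exact form of the conjecture in Ref.~\cite{wierichs}. It would also be interesting to treat shared angles and DLAs of polynomial dimension, where the transition would occur at polynomial depth.

\section{Methods}

\subsection*{Sketch of the Proof of Theorem~\ref{thm:1}}

We pass from a statement about rank to a global statement in three stages. Each stage loses only a factor $1+o(1)$ in depth.

First, we work on a segment of $b\approx\sqrt n$ qubits. We stack shallow circuits whose rank per qubit and layer is at least $\kappa-o(1)$, and arrange that the stack multiplies to the identity. Random conjugates of this stack have tangent spaces that almost fill $\mathfrak{su}(2^b)$. This gives every $b$-qubit unitary near the identity.

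Second, we make all segments work at once. We partition almost all $n$-qubit Pauli strings into sets that a Clifford unitary maps onto the Pauli strings of the segments. We then order the strings so that the product of all Pauli rotations covers a ball of radius $2^{-O(\sqrt n)}$ about the identity. A term-by-term estimate gives only a radius $2^{-O(n)}$, which would be too small. The gain comes from row and column square functions, a standard tool for noncommutative martingales~\cite{pisierxu}.

Third, we reduce an arbitrary unitary by block Givens elimination. A determinant bound shows that almost all rotation angles are small. Each block rotation then costs two unitaries near the identity on $n-O(\sqrt n)$ qubits. States follow from unitaries through the Schmidt decomposition, as in Ref.~\cite{plesch}.

\subsection*{Sketch of the Proof of Theorem~\ref{thm:2}}

The upper bound follows from Theorem~\ref{thm:1}. For the lower bound we cut a deep circuit into pieces of width $T^2$ and depth $T$. This bounds the covering numbers of the reachable set with exponent $(\kappa+o(1))nL$.

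\subsection*{Sketch of the Proof of Theorem~\ref{thm:3}}

For part (i), we diagonalize $H$ and synthesize a ground state. For part (ii), we reduce from Set Cover. We divide the amplitudes into blocks, and attach random vectors in a few blocks to each set. Any state of low energy must involve the vectors of a cover. A small cover gives a state supported on few blocks, which the QNN can prepare. If every cover is large, almost all amplitudes are random, and the covering bound shows that no reachable state comes close.

Attaching incompressible random data to a covering problem is an idea from work on circuit minimization~\cite{ilo,hirahara}, applied to quantum circuits for Boolean functions in Ref.~\cite{chia}. Here we use continuous data, so that the counting is sharp in the leading constant.

\clearpage
\setcounter{section}{0}
\section*{Supplementary Information}

\section{Preliminaries}

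We write $\|\cdot\|$ for the operator norm. For operators on $q$ qubits, the words ``unit vector'' and ``orthogonal'' refer to the inner product $\langle A,A'\rangle=2^{-q}\Tr A^\dagger A'$. Constants may depend on the ansatz. Below, $p$ only needs to be a multiple of the period, so we double it if it is odd. Auxiliary symbols are local to each proof.

For a circuit $U=G_N\cdots G_1$ and a rotation $G_j=e^{-i\theta_jH_j}$ in it, put $\tilde H_j=(G_j\cdots G_1)^\dagger H_j(G_j\cdots G_1)$. Shifting the angles by a vector $v$ turns $U$ into
\begin{equation}\label{eq:shift}
U\prod_je^{-iv_j\tilde H_j}.
\end{equation}
The QFIM rank for compilation is the dimension of the span of the $\tilde H_j$.

Let $\UC(n,L)$ be the set of unitaries, up to phase, realized with $L$ layers on $n$ qubits. It is a compact semialgebraic set of dimension $\rho(n,L)$.

For the HEA we allow arbitrary single-qubit gates in $\UC(n,L)$, each written as three Pauli rotations. This costs at most four layers. Indeed, write each single-qubit gate as $R_zR_xR_y$, and push the $R_z$ through the next CZ. What remains is one single-qubit gate on each qubit at the end. Two layers with all angles zero, except for the last pair on each qubit, implement $\bigotimes R_xR_y$. Four layers therefore implement the remaining gates.

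\begin{lemma}\label{lem:rules}
There are constants $n_0$ and $L_0$ with the following properties.

(i) If $p\mid n$ and $L$ is even, then $1\in\UC(n',L)$ and $\UC(n,L)\otimes\UC(n',L)\subseteq\UC(n+n',L)$.

(ii) If $n\ge n_0$ and $L\ge L_0$, then $\UC(n,L)$ contains every product of two-qubit gates on disjoint neighboring pairs.
\end{lemma}

\begin{proof}
For type (a), part (i) follows by setting angles to zero. Consider an interval of sufficiently large but bounded length that starts at a site $\equiv1\pmod p$. Its generators generate the full special unitary algebra, so by compactness a bounded number of layers reaches every unitary on it~\cite{dalessandro}. Take two partitions of the chain into such intervals, with no common cut. Every neighboring pair lies within an interval of one of them. This gives (ii).

For the HEA, consider the two CZ gates on one bond in layers $2j-1$ and $2j$. They cancel if only CZ gates act on the qubits of that bond in between. This restriction still leaves a place for an arbitrary single-qubit gate before and after every CZ on the two neighboring bonds. Hence, at even depth, any set of bonds of equal parity can be switched off. This proves (i). Every two-qubit gate can be written with exactly three CZ gates~\cite{vatan}, so switching off all odd or all even bonds gives (ii) at even depths. For odd depths, apply one layer and then undo it.
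\end{proof}

Thus any circuit can be padded with identities, and a two-qubit gate on an arbitrary pair costs $O(n)$ layers. A \emph{two-level unitary} is one that acts nontrivially only on the span of two computational basis states. Two-level unitaries, Clifford unitaries and Pauli rotations all have ancilla-free circuits of $\poly(n)$ gates, so each costs $\poly(n)$ layers. A unitary on $N$ basis states is a product of $O(N^2)$ two-level unitaries. A vector with $N$ nonzero entries can be mapped to a basis vector with $O(N)$ of them~\cite{nc}.

\begin{lemma}\label{lem:kappa}
The HEA has $\kappa=4$, and every admissible ansatz has $0<\kappa<\infty$.
\end{lemma}

\begin{proof}
Counting parameters gives $\kappa<\infty$, and $\kappa\le4$ for the HEA. For the lower bound we evaluate the rank at a Clifford circuit, as in Ref.~\cite{haferkamp}. Choose the single-qubit gates so that each CZ on $(j,j+1)$ becomes a CNOT with control $j$.

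Consider such a CNOT in half-layer $t\le2T$, at distance more than $2T$ from the ends. Pull the operators $X_j$, $Z_{j+1}$, $Y_j$ and $Y_{j+1}$ back from just after this gate to the input. A CNOT spreads $X$ only to the right and $Z$ only to the left. Once a front moves, it advances one site in each half-layer. The resulting Pauli strings therefore have $X$ and $Z$ parts with the following extreme sites:
\begin{equation}
\begin{array}{c|cccc}
 & X_j & Z_{j+1} & Y_j & Y_{j+1}\\ \hline
X\text{ part} & (j,\,j+t) & \text{none} & (j,\,j+t) & (j+1,\,j+t)\\
Z\text{ part} & \text{none} & (j+1-t,\,j+1) & (j+1-t,\,j) & (j+1-t,\,j+1)
\end{array}
\end{equation}
The column is determined by which part is absent or longer, and then $j$ and $t$ can be read off. So all these strings are distinct, and $\rho(n,T)\ge4T(n-O(T))$. Hence $\kappa=4$. By Lemma~\ref{lem:rules}, every admissible ansatz simulates the HEA with constant overhead in depth, so its $\kappa$ is positive.
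\end{proof}

\begin{lemma}\label{lem:inv}
Let $\Phi$ be an entire map on complex square matrices that sends Hermitian matrices to unitaries. Suppose that $\Lambda\ge4$ and
\begin{equation}\label{eq:quad}
\|\Phi(X)-1-iX\|\le\Lambda\|X\|^2\qquad\text{whenever }\|X\|\le1/\Lambda .
\end{equation}
There is an absolute constant $c>0$ such that every unitary $V$ with $\|V-1\|\le c/\Lambda$ equals $\Phi(X)$ for a Hermitian $X$ with $\|X\|\le4\|V-1\|$. This $X$ is the fixed point of an explicit $\frac12$-contraction.
\end{lemma}

\begin{proof}
The map $F(X)=-i\log\Phi(X)-X$ is holomorphic for $\|X\|<1/\Lambda$, preserves Hermiticity, and has norm $O(\Lambda\|X\|^2)$. By Cauchy's estimate, its derivative has norm $O(\Lambda\|X\|)$ on the ball of half that radius. Put $Y=-i\log V$. For small $c$, the map $X\mapsto Y-F(X)$ is a $\frac12$-contraction of the Hermitian ball of radius $2\|Y\|$ into itself.
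\end{proof}

\section{Proof of Theorem 1}

\subsection{Unitaries near the identity on a segment}

\begin{proposition}\label{prop:seg}
There is a constant $C$ such that, for large $b$, every $b$-qubit unitary $u$ with $\|u-1\|\le2^{-Cb}$ can be realized with $(1+o(1))4^b/(\kappa b)$ layers.
\end{proposition}

\begin{proof}
Let $m$ be the power of two in $[\sqrt b,2\sqrt b)$. Let $a$ be the largest multiple of $p$ with $a(m+2\log_2m)\le b$. Then $a=\Theta(\sqrt b)$ and $am=(1-o(1))b$. Let $T$ and $\xi$ be the smallest multiples of $p$ above $b^{1/10}$ and $\log^2b$, respectively.

We say that a circuit with given angles \emph{controls} a space of traceless Hermitian operators if every unit vector in that space equals $\sum_jv_j\tilde H_j$ with real coefficients satisfying $\sum_j|v_j|\le2^{O(b)}$.

\emph{Step 1: a shallow circuit.} Call the ansatz with $T^2$ qubits and $T$ layers a \emph{tile}. Write its operators $\tilde H_j$ as the columns of a matrix in the Pauli basis. The spectral projectors of the generators have entries in $\mathbb{Q}[i]$. So the matrix entries are trigonometric polynomials in $O(T^3)$ angles, of bounded degree in each, with coefficients in $\mathbb{Q}[i]$ that have a common denominator of size $2^{O(T^3)}$.

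Some minor of order $\rho=\rho(T^2,T)=O(T^3)$ is not identically zero. It has a Fourier coefficient of modulus at least $2^{-O(T^6)}$. By discrete Fourier inversion, it is at least this large at some point of a grid with $T^{O(T^3)}$ points. All singular values of the matrix are at most $\poly(T)$, so at that point $\rho$ of them are at least $2^{-O(T^6)}\ge2^{-b}$. Hence the tile controls a space of dimension $\rho\ge(\kappa-o(1))T^3$.

\emph{Step 2: a deep circuit.} On $a$ qubits, place $\lfloor a/T^2\rfloor$ tiles side by side. Stack $b^{C_0}$ such rows, where the integer $C_0$ is fixed in Step 3. Split the $a$ qubits into intervals whose lengths are multiples of $p$ between $\xi$ and $2\xi$. Between consecutive rows, apply independent uniformly random Clifford unitaries to these intervals. This takes $\poly(\xi)=o(T)$ layers per row. Call the resulting circuit $W$ and its depth $L_1$.

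Orthonormal bases of the spaces from Step 1 give $w_1\ge(\kappa-o(1))aL_1$ unit vectors for $W$. Those from the same row are orthogonal. For two from different rows, the inner product has the form $\langle A,GA'G^\dagger\rangle$. Here $G$ is one of the random Clifford layers, and $A,A'$ are traceless unit vectors independent of $G$.

Under the product of the Clifford groups, the traceless operators split into inequivalent absolutely irreducible representations, one for each nonempty set of intervals. Each has dimension at least $4^\xi-1$. Schur orthogonality gives
\begin{equation}
\mathbb{E}\,\langle A,GA'G^\dagger\rangle^2\le\frac1{4^\xi-1}.
\end{equation}
Since $w_1=\poly(b)$, with probability $1-o(1)$ the Gram matrix of all the vectors is within $1/2$ of the identity. Then $W$ controls a space $\mathcal{E}_1$ of dimension $w_1$.

\emph{Step 3: returning to the identity.} Undoing $W$ directly would lose a constant factor. Instead we reuse $W$ many times and undo all the uses at once. Divide the $b$ qubits into $m$ registers of $a$ qubits, a control register with basis $x\in\mathbb{Z}_m^{2a}$, and idle qubits. Let $\Sigma$ shift the $m$ registers cyclically. For $y\in\{0,1\}^{2a}$ put
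\begin{equation}
g_y=\sum_x\Sigma^{\,y\cdot x}\otimes\ket x\!\bra x .
\end{equation}
This is a product of $\poly(b)$ controlled swaps, and it commutes with $W^{\otimes m}$. Apply the $4^a$ circuits $g_yW^{\otimes m}g_y^\dagger$ in turn. Their product is $(W^{4^a})^{\otimes m}$. Undo it with two-level unitaries on each register, using $4^a\poly(b)$ layers. Neither of these two polynomials depends on $C_0$, and we choose $C_0$ larger than both degrees. The whole circuit is then the identity, and it has depth $L_2=(1+o(1))4^aL_1$.

Suppose the round labeled $y$ is preceded by $l$ rounds. It contributes the operators
\begin{equation}
g_y\Big(\sum_{s\in\mathbb{Z}_m}c_sA^{(s)}\Big)g_y^\dagger,\qquad A\in W^{-l}\mathcal{E}_1W^l,
\end{equation}
where $A^{(s)}$ acts on register $s$. We restrict to $\sum_sc_s=0$, so that these operators span a space of dimension $(m-1)w_1$. For $y\ne y'$ and uniform $x$, the number $(y-y')\cdot x$ is uniform in $\mathbb{Z}_m$. The inner product of operators from these two rounds is therefore
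\begin{equation}
\langle A,A'\rangle\;\mathbb{E}_x\sum_sc_s\,c'_{s+(y-y')\cdot x}=0 .
\end{equation}
So the circuit controls a space $\mathcal{E}_2$ of dimension
\begin{equation}
w=4^a(m-1)w_1\ge(\kappa-o(1))\,bL_2,\qquad w=2^{O(\sqrt b)} .
\end{equation}

\emph{Step 4: filling the Lie algebra.} Let $D=4^b-1$ and $J=\lceil D/w\rceil$. For any constant $C'$, local random circuits with $\poly(b)$ gates reproduce the Haar average of every monomial of degree $(4,4)$ in the matrix entries and their conjugates, up to $2^{-C'b}$~\cite{bhh}. Conjugate the circuit of Step 3 by $J$ independent such circuits, and concatenate the results. The product is still the identity. Its depth is $J(L_2+\poly(b))\le(1+o(1))4^b/(\kappa b)$.

Let $\Pi_l$ be the orthogonal projector onto the $l$-th conjugate of $\mathcal{E}_2$, and let $S=\sum_l\Pi_l$. We bound the number of small eigenvalues of $S$ by the resolvent method~\cite{mp}. Put $\tau=2^{-b/4}$ and
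\begin{equation}
\mathcal{R}=(\tau+S)^{-1},\quad\mathcal{R}_l=(\tau+S-\Pi_l)^{-1},\quad\mu=\frac{\Tr\mathcal{R}}D,\quad\mu_l=\frac{\Tr\mathcal{R}_l}D\ge\mu .
\end{equation}
Let $G_l$ be the compression of $\mathcal{R}_l$ to the range of $\Pi_l$. Its entries are $\langle gAg^\dagger,\mathcal{R}_l(gA'g^\dagger)\rangle$, where $A,A'$ run over an orthonormal basis of $\mathcal{E}_2$ and the unitary $g$ is independent of $\mathcal{R}_l$.

For Haar-random $g$, such an entry has mean $\mu_l\langle A,A'\rangle$ by Schur's lemma. It is $(4/\tau)$-Lipschitz in the Frobenius norm of $g$. An $\ell$-Lipschitz function on $SU(N)$ has variance $O(\ell^2/N)$~\cite{meckes}. So each entry of $G_l-\mu_l$ has second moment $O(\tau^{-2}2^{-b})$. The square of such an entry is a polynomial of degree $(4,4)$ whose coefficients have total modulus $2^{O(b)}$. The same bound therefore holds for our random circuits when $C'$ is large. Hence
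\begin{equation}
\Gamma=\frac wD\sum_l\|G_l-\mu_l\|\qquad\text{satisfies}\qquad\mathbb{E}\,\Gamma=O(w2^{-b/4}).
\end{equation}
The compression of $\mathcal{R}$ to the range of $\Pi_l$ is $G_l(1+G_l)^{-1}$. The function $x/(1+x)$ is increasing and $1$-Lipschitz for $x\ge0$. Using $Jw\ge D$, we get
\begin{equation}
1=\tau\mu+\frac1D\sum_l\Tr\Pi_l\mathcal{R}\ \ge\ \tau\mu+\frac\mu{1+\mu}-\Gamma .
\end{equation}
Separating the cases $\mu\le\tau^{-1/2}$ and $\mu>\tau^{-1/2}$ gives $\tau\mu\le\sqrt\tau+\Gamma$. The number $k$ of eigenvalues of $S$ below $\tau$ is at most $2\tau\mu D$. So with probability at least $1/2$ we have $k=O(2^{-b/8}D)$.

Let $Q$ project onto the corresponding eigenvectors. If $QY=0$, then $Y=\sum_l\Pi_lS^{-1}Y$, where $S^{-1}$ is taken on $\ker Q$ and has norm at most $1/\tau$. So the circuit controls $\ker Q$.

Choose Pauli strings $P_1,\dots,P_k$ such that $QP$, for every nonidentity Pauli string $P$, is a combination of the $QP_j$ with coefficients at most $2$ in modulus. Such a set is found by exchanging one string at a time whenever this doubles the volume spanned by the $QP_j$~\cite{ak}. Append a rotation about each $P_j$ with angle zero, and treat these angles as further parameters. This costs $k\poly(b)=o(4^b/b)$ layers. Every unit vector is a combination of the $P_j$ with coefficients $2^{O(b)}$, plus a vector in $\ker Q$ of norm $2^{O(b)}$. The circuit now controls all traceless Hermitian operators.

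Include the global phase as one more rotation. Choosing coefficients for each Pauli string and extending linearly, we obtain a linear map $X\mapsto v(X)$ with $\sum_jv_j\tilde H_j=-X$ and $\sum_j|v_j|\le2^{O(b)}\|X\|$. Let $\Phi(X)$ be the circuit with its angles shifted by $v(X)$. By Eq.~\eqref{eq:shift}, $\Phi$ satisfies Eq.~\eqref{eq:quad} with $\Lambda=2^{O(b)}$. Lemma~\ref{lem:inv} completes the proof.
\end{proof}

\subsection{A larger neighborhood of the identity}

\begin{proposition}\label{prop:ball}
There is a constant $C$ such that, for large $n$, every $n$-qubit unitary $V$ with $\|V-1\|\le2^{-C\sqrt n}$ can be realized with $(1+o(1))4^n/(\kappa n)$ layers.
\end{proposition}

\begin{proof}
Let $b$ be the smallest multiple of $p$ above $\sqrt n$. Identify the Pauli strings with $\VV=\FF_2^{2n}$, with its symplectic form $\omega$. Every symplectic map is realized, up to signs, by a Clifford unitary.

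We use two divisions of the qubits. The first has $m=\lfloor n/b\rfloor-4$ consecutive segments of $b$ qubits, with Pauli spaces $\mathbb{S}_1,\dots,\mathbb{S}_m$, followed by at least $4b$ spare qubits. The second has one group of $2b$ qubits and $k$ further groups of between $2b$ and $4b$ qubits. It gives $\VV=\VV_0\oplus\dots\oplus\VV_k$, with projections $\pi_j$.

\emph{Step 1: partitioning the Pauli strings.} View $\VV_0$ as a plane over the field with $4^b$ elements. Its $4^b+1$ lines are $\FF_2$-subspaces of dimension $2b$ that partition the nonzero vectors. Sort these lines into families of $m$, discarding fewer than $m$. For each family $(\mathbb{A}_1,\dots,\mathbb{A}_m)$ we construct a symplectic map $\gamma$ such that, for all $s$,
\begin{equation}\label{eq:gamma}
\pi_0\gamma:\mathbb{S}_s\to\mathbb{A}_s\text{ is a bijection},\qquad\pi_j\gamma v\ne0\quad\text{for }j\ge1\text{ and }0\ne v\in\mathbb{S}_s .
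\end{equation}

Take a linear map $f:\bigoplus_s\mathbb{S}_s\to\VV_0$ that sends each $\mathbb{S}_s$ onto $\mathbb{A}_s$. Let $f^*$ be its adjoint with respect to $\omega$. The form $\omega-\omega(f^*\cdot,f^*\cdot)$ on $\VV_0\cong\FF_2^{4b}$ is alternating, so its matrix is $N+N^T$ for some $N$. Define an injective map from $\VV_0$ to the Pauli space of $4b$ spare qubits by $e(u)=(u,Nu)$. Then $\iota=f^*+e$ preserves $\omega$. By Witt's theorem, there is a symplectic $\gamma$ with $\gamma\iota=\mathrm{id}$ on $\VV_0$.

For $v\in\mathbb{S}_s$ and $u\in\VV_0$ we have $\omega(\gamma v,u)=\omega(v,\iota u)=\omega(fv,u)$. So $\pi_0\gamma v=fv$. Since $e$ is injective, $\gamma v\notin\VV_0$ when $v\neq0$. Now compose $\gamma$ with a uniformly random symplectic map of $\VV_1\oplus\dots\oplus\VV_k$. Each of the at most $km4^b$ remaining conditions in Eq.~\eqref{eq:gamma} fails with probability at most $4^{-2b}$. So all of them hold with probability $1-o(1)$.

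For $j\ge1$, identify $\VV_j$ with $\FF_q^2$, where $q\ge4^b$ depends on $j$ and the form is the field trace of the determinant. Then $SL_2(\FF_q)$ acts symplectically. Fix an irreducible polynomial $x^2+\lambda x+1$ over $\FF_q$, for example the minimal polynomial of an element of order $q+1$ in $\FF_{q^2}$. Let $\mathcal{T}_j$ be the set of matrices with this characteristic polynomial.

For $v\ne0$, the map $t\mapsto tv$ is a bijection from $\mathcal{T}_j$ onto $\FF_q^2\setminus\FF_qv$. Indeed, $t$ has no eigenvector. Conversely, for $u\notin\FF_qv$, the Cayley--Hamilton theorem shows that the unique $t\in\mathcal{T}_j$ with $tv=u$ is the one with $tu=\lambda u+v$.

For each family, with its map $\gamma$, and each $t=(t_1,\dots,t_k)\in\prod_j\mathcal{T}_j$, acting trivially on $\VV_0$, call the set
\begin{equation}
\{t\gamma v:\ 0\ne v\in\mathbb{S}_s,\ 1\le s\le m\}
\end{equation}
a \emph{batch}. The $\VV_0$ component of $t\gamma v$ determines the family, $s$ and $v$. The other components then determine $t$. So the batches are disjoint, and each has $m(4^b-1)$ elements. Together they miss only a fraction $O((m+k)4^{-b})$ of $\VV$.

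\emph{Step 2: ordering the Pauli strings.} Enlarge each $\mathcal{T}_j$ to an alphabet of size $|\VV_j|$. For each $v_0\in\VV_0$, choose a bijection $\sigma_j(v_0,\cdot)$ from this alphabet onto $\VV_j$. When $v_0=\pi_0\gamma v$ as above, require it to extend $t_j\mapsto t_j\pi_j\gamma v$. Label the string $v_0+\sum_j\sigma_j(v_0,t_j)$ by the word $(t_1,\dots,t_k,v_0)$. Order the words lexicographically, keeping the values of $v_0$ from each family consecutive. Each batch is then an interval in this order. Define
\begin{equation}
\Phi(X)=\prod_Pe^{ix_PP},\qquad X=\sum_Px_PP,
\end{equation}
with the product taken in this order.

Let $X$ be Hermitian. The product over one batch is a Clifford conjugate of $u_1\otimes\dots\otimes u_m\otimes1$, where $u_s$ acts on segment $s$ and $\|u_s-1\|\le4^b\|X\|$. If $\|X\|\le2^{-C'b}$ with $C'$ large, Proposition~\ref{prop:seg} and Lemma~\ref{lem:rules} realize all the $u_s$ in parallel. We realize the rotations outside the batches one at a time. The total number of layers is at most
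\begin{equation}
\frac{4^n}{m(4^b-1)}\Big((1+o(1))\frac{4^b}{\kappa b}+\poly(n)\Big)+4^{n-b}\poly(n)=(1+o(1))\frac{4^n}{\kappa n}.
\end{equation}
By Lemma~\ref{lem:inv}, it remains to prove Eq.~\eqref{eq:quad} with $\Lambda=2^{O(b)}$.

\emph{Step 3: the quadratic estimate.} Let $X$ be any complex matrix. For a family of matrices, define the norm
\begin{equation}
\|(Z_I)\|_{\rm rc}=\max\Big\{\Big\|\sum_IZ_IZ_I^\dagger\Big\|,\ \Big\|\sum_IZ_I^\dagger Z_I\Big\|\Big\}^{1/2}.
\end{equation}
Split $X=\sum_cX_c$ along the cosets $c$ of a subspace $\mathbb{W}\subseteq\VV$. Then $\sum_cX_cX_c^\dagger$ is the part of $XX^\dagger$ supported on $\mathbb{W}$. This part is the average of $PXX^\dagger P$ over $P\in\mathbb{W}^\perp$, so its norm is at most $\|X\|^2$. The same argument applies to $X^\dagger X$. Hence $\|(X_c)\|_{\rm rc}\le\|X\|$.

Let $A=4^{4b}$, which bounds the size of every alphabet. For a prefix $I$ of a word, let $X_I$ be the part of $X$ on the words that start with $I$. Let $1+Y_I$ be the corresponding partial product in $\Phi$. If $|I|=l\le k$, these words form a union of at most $A$ cosets of $\VV_{l+1}\oplus\dots\oplus\VV_k$. If $|I|=k+1$, they form a single string. The operator Cauchy--Schwarz inequality gives
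\begin{equation}\label{eq:sq}
\|(X_I)_{|I|=l}\|_{\rm rc}\le\sqrt A\,\|X\|\qquad(0\le l\le k+1).
\end{equation}

Put $y_l=\|(Y_I)_{|I|=l}\|_{\rm rc}$. For $|J|\le k$, expand the product over the one-letter extensions $Jc$ of $J$, and group the terms by their first and last factors. This gives
\begin{equation}\label{eq:Z}
Z_J:=Y_J-\sum_cY_{Jc}=\sum_{c<c'}Y_{Jc}\Big(\prod_{c<c''<c'}(1+Y_{Jc''})\Big)Y_{Jc'} .
\end{equation}
The middle factor has norm at most $3$ when $y_{|J|+1}\le1/A$. For a full word $J$, put $Z_J=Y_J-iX_J$. When $\|X\|\le1$, this equals $X_JN_JX_J$ with $\|N_J\|\le1$. Telescoping gives $Y_I=iX_I+\sum_{J\succeq I}Z_J$, where $J\succeq I$ means that $I$ is a prefix of $J$.

Fix $l\le l'\le k$ and letters $c<c'$. For $|I|=l$, sum the $(c,c')$ term of Eq.~\eqref{eq:Z} over all $J\succeq I$ of length $l'$. The sum is a product $\mathsf{R}_I\mathsf{D}_I\mathsf{C}_I$ of a block row, a block-diagonal matrix and a block column. Here $\|\mathsf{D}_I\|\le3$, and both $\sum_I\mathsf{R}_I\mathsf{R}_I^\dagger$ and $\sum_I\mathsf{C}_I^\dagger\mathsf{C}_I$ have norm at most $y_{l'+1}^2$. Therefore
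\begin{equation}
\sum_I(\mathsf{R}_I\mathsf{D}_I\mathsf{C}_I)(\mathsf{R}_I\mathsf{D}_I\mathsf{C}_I)^\dagger\le9y_{l'+1}^2\sum_I\mathsf{R}_I\mathsf{R}_I^\dagger\le9y_{l'+1}^4,
\end{equation}
and likewise with the adjoint on the left. The full words are treated in the same way, using Eq.~\eqref{eq:sq}. Summing over $c$, $c'$ and $l'$, we find
\begin{equation}\label{eq:rec}
\|(Y_I-iX_I)_{|I|=l}\|_{\rm rc}\le A\|X\|^2+3A^2\sum_{l'>l}y_{l'}^2,
\end{equation}
provided that $y_{l'}\le1/A$ for all $l'>l$.

Let $\Lambda=13(k+1)A^3$ and $\|X\|\le1/\Lambda$. Suppose that $y_{l'}\le2\sqrt A\|X\|$ for all $l'>l$, which also gives $y_{l'}\le1/A$. Then the right side of Eq.~\eqref{eq:rec} is at most $\Lambda\|X\|^2\le\|X\|$. With Eq.~\eqref{eq:sq}, this gives $y_l\le2\sqrt A\|X\|$. Downward induction from $l=k+1$ reaches $l=0$, where Eq.~\eqref{eq:rec} gives Eq.~\eqref{eq:quad}.
\end{proof}

\subsection{All unitaries}

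\begin{proposition}\label{prop:all}
Every $n$-qubit unitary can be realized with $(1+o(1))4^n/(\kappa n)$ layers.
\end{proposition}

\begin{proof}
Put $s=2^{\lceil\sqrt n\rceil}$ and $\zeta=s^{-C_1}$, where $C_1$ is a large constant. Let $r$ be the smallest power of two such that $r\ge s\zeta^{-2}$ and $n'=n-\log_2r$ is a multiple of $p$. Then $n'=n-O(\sqrt n)$. Call the first $n'$ qubits the data register, of dimension $B=d/r$, and the others the index register. We write the index first, and view the target as an $r\times r$ array of $B\times B$ blocks.

We will reduce the target to the identity by left multiplications of two kinds. There will be $r(r-1)$ gates $1\otimes u$ with $\|u-1\|=O(s^2\zeta)$, and $O(nd^2/s)$ two-level unitaries. For large $C_1$, Proposition~\ref{prop:ball} applies to each $u^\dagger$. Inverting the sequence then realizes the target with
\begin{equation}
r^2(1+o(1))\frac{B^2}{\kappa n'}+\frac{d^2}s\poly(n)=(1+o(1))\frac{d^2}{\kappa n}
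\end{equation}
layers, as required.

\emph{Step 1: controlled gates near the identity.} Let $\ket e$ be a superposition of two basis states of the index register. Let $c(V)$ apply $V$ to the data when the index is in the state $\ket e$. Suppose that $\|V-1\|=O(\zeta)$.

Put $\Delta=\sum_{k=1}^se^{2\pi ik/s}\Pi_k$, where the $\Pi_k$ are coordinate projectors of rank $B/s$ that sum to the identity. Integrate the resolvent of $V\Delta$ over the circles of radius $1/s$ about the eigenvalues of $\Delta$. This gives spectral projectors $\Pi_k'$ of $V\Delta$ that sum to the identity and satisfy $\|\Pi'_k-\Pi_k\|=O(s\zeta)$.

Let $u$ be the unitary polar factor of $\sum_k\Pi_k\Pi'_k$. Then $\|u-1\|=O(s^2\zeta)$ and $u\Pi'_ku^\dagger=\Pi_k$. So $\Delta'=uV\Delta u^\dagger$ commutes with every $\Pi_k$, and
\begin{equation}\label{eq:demux}
(1\otimes u)\,c(V)=c(\Delta')\,(1\otimes u)\,c(\Delta^\dagger).
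\end{equation}
This is a block version of the demultiplexing identity of Ref.~\cite{sbm}. The two controlled gates on the right are products of $O(B^2/s)$ two-level unitaries. So we can apply $c(V)$ at the price of one gate $1\otimes u$, provided that the extra factor $1\otimes u$ on the left does no harm.

\emph{Step 2: removing one block.} Suppose that a block column has an invertible block $A$ in row $j$ and the block $FA$ in row $l$. The columns of these two blocks span the graph $\{\ket jv+\ket lFv\}$ of $F$. We transform this into the graph of $0$.

First take a singular value of $F$ larger than $\zeta$, with right and left singular vectors $v$ and $v'$. A rotation in the plane spanned by $\ket jv$ and $\ket lv'$ sets it to zero and leaves the others unchanged. This costs $O(B)$ two-level unitaries. After doing so for every such singular value, we have $\|F\|\le\zeta$.

In the index basis $(\ket j\pm\ket l)/\sqrt2$, the subspace is the graph of $N=(1-F)(1+F)^{-1}$. Let $V$ be the unitary with $VN=|N|$, so that $\|V-1\|=O(\zeta)$. Apply $c(V)$, controlled on the second basis vector. This replaces $F$ by $(1-|N|)(1+|N|)^{-1}$, which is Hermitian and has norm $O(\zeta)$. The extra factor in Eq.~\eqref{eq:demux} conjugates $F$ by $u$, which preserves both properties.

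In the index basis $(\ket j\pm i\ket l)/\sqrt2$, the components of a vector in the new graph are $(1\mp iF)v/\sqrt2$. Since $F$ is now Hermitian, $V=(1-iF)(1+iF)^{-1}$ is a unitary within $O(\zeta)$ of the identity. Apply $c(V)$, controlled on the second basis vector. The two components become equal, which means that $F=0$. The extra factor preserves this.

The whole operation uses two gates $1\otimes u$. It acts unitarily on rows $j$ and $l$ together, and it multiplies every other block row by a unitary. The new block $A'$ in row $j$ therefore satisfies
\begin{equation}\label{eq:det}
A'^\dagger A'=A^\dagger(1+F^\dagger F)A .
\end{equation}

\emph{Step 3: counting the large singular values.} Treat the block columns $j=1,\dots,r$ in order. When we reach column $j$, it is an isometry supported on rows $j,\dots,r$. Choose $B$ of its scalar rows greedily. After $t$ choices, the components of all rows orthogonal to the chosen ones have total squared norm $B-t$. So one of them has squared norm at least $(B-t)/d$. Moving the chosen rows into block row $j$ takes at most $B$ transpositions, and gives
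\begin{equation}
|\det A|^2\ge B!/d^B\ge(er)^{-B}.
\end{equation}
Now apply Step 2 for $l=j+1,\dots,r$, and let $F_l$ be the matrix $F$ at the start of each application. Blocks that were already removed stay zero. At the end the diagonal block is unitary, so Eq.~\eqref{eq:det} gives
\begin{equation}
\sum_l\ln\det(1+F_l^\dagger F_l)\le B\ln(er).
\end{equation}
Hence at most $2\zeta^{-2}B\ln(er)$ singular values exceed $\zeta$ in this column.

Over all columns, the large singular values cost $O(rB^2\zeta^{-2}\ln r)=O(nd^2/s)$ two-level unitaries. The controlled gates in Eq.~\eqref{eq:demux} cost $O(r^2B^2/s)=O(d^2/s)$. The block-diagonal matrix that remains at the end costs $O(rB^2)=O(d^2/s)$. Step 2 is used $\binom r2$ times, so there are $r(r-1)$ gates $1\otimes u$.
\end{proof}

\subsection{States and running time}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Lemma~\ref{lem:kappa} gives the statement about $\kappa$, and Proposition~\ref{prop:all} gives part (i).

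For part (ii), write $n=2q+c$ with $p\mid q$ and $0\le c<2p$. Divide the chain into two registers of $q$ qubits, followed by $c$ control qubits. The Schmidt decomposition writes any state as
\begin{equation}
\sum_{x\in\{0,1\}^c}\sum_{j=1}^{2^q}\sigma_{x,j}\,U_x\ket j\otimes V_x\ket j\otimes\ket x .
\end{equation}
The same state without $U_x$ and $V_x$ has $O(2^q)$ nonzero amplitudes, so it costs $2^q\poly(n)$ layers.

Next, the gate $\sum_xU_x\otimes\ket x\!\bra x$ is a product of $2^c$ uncontrolled unitaries on the first register, separated by diagonal gates~\cite{sbm}. To see this for one control, diagonalize $U_0U_1^\dagger=u\Delta^2u^\dagger$ and put $u'=\Delta u^\dagger U_1$. Then $U_0=u\Delta u'$ and $U_1=u\Delta^\dagger u'$. Further controls are removed in the same way, one at a time.

The same decomposition holds for the $V_x$. Every factor in one sequence commutes with every factor in the other. By Lemma~\ref{lem:rules}, the uncontrolled unitaries on the two registers can therefore run in parallel. Each diagonal gate acts on $q+c$ qubits and costs $2^q\poly(n)$ layers. Proposition~\ref{prop:all} now gives a total of
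\begin{equation}
2^c(1+o(1))\frac{4^q}{\kappa q}+2^q\poly(n)=(1+o(1))\frac{2d}{\kappa n}
\end{equation}
layers.

It remains to bound the running time. The grid search in Proposition~\ref{prop:seg} is used with $b=O(\sqrt n)$ and takes time $2^{O(b)}$. Each random choice succeeds with probability at least $1/2$, and can be checked and repeated. There are $\poly(d,L)$ other steps. Each is linear algebra on matrices of size $\poly(d)$, the iteration of Lemma~\ref{lem:inv}, or the solution of a fixed-size system of polynomial inequalities for the gates of Lemma~\ref{lem:rules}. Each can be carried out with residual $\eta'$ in time $\poly(d,\log(1/\eta'))$.

All numerical comparisons tolerate a constant factor, and every matrix that we invert has an inverse of norm at most $2^{\poly(d)}$. A spectral or singular value decomposition is needed only to factor its input up to a small residual, so degeneracies cause no difficulty. Residuals add along a product of unitaries. Hence $\poly(d,L,\log(1/\eta))$ bits of working precision suffice.
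\end{proof}

\section{Proof of Theorem 2}

\begin{lemma}\label{lem:net}
For every $\kappa'>\kappa$ there is a constant $C$ with the following property. For $n,L\ge C$ and $0<\delta<1$, the set $\UC(n,L)$ is covered, up to phase, by at most $(CnL/\delta)^{\kappa'nL}$ operator-norm balls of radius $\delta$.
\end{lemma}

\begin{proof}
Fix $\kappa<\kappa''<\kappa'$ and a large multiple $T$ of $p$ with $\rho(T^2,T)\le\kappa''T^3$. Cut the circuit into time slices of depth $T$, and cut the chain at the multiples of $T^2$.

Write one slice as $U=U_{\rm cone}U_{\rm rest}$. Here $U_{\rm cone}$ consists of the gates that cross a cut, together with their future light cones within the slice. It has $O(T^2)$ gates per cut. Deleting the gates that cross the cuts gives a circuit $U'=U'_{\rm cone}U_{\rm rest}$. Apart from one incomplete piece, $U'$ is a tensor product of elements of $\UC(T^2,T)$. Moreover, $U=U_{\rm cone}(U'_{\rm cone})^\dagger U'$.

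So every element of $\UC(n,L)$ is a product, in fixed positions, of at most $nL/T^3$ elements of $\UC(T^2,T)$ and $O(nL/T+nT+LT^2)$ further gates. A fixed compact semialgebraic set of dimension $\rho$ is covered by $O(\delta_1^{-\rho})$ balls of radius $\delta_1$~\cite{yomdin}. Apply this to every factor with $\delta_1=\delta/(C'nL)$, for a large constant $C'$. The total exponent is at most $\kappa''nL+O(nL/T+nT+LT^2)$. This is below $\kappa'nL$ when $T$ is large and $n,L$ are large in terms of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By Sard's theorem, a smooth map onto a manifold of dimension $R$ has rank $R$ somewhere. So Theorem~\ref{thm:1} gives $L_c\le(1+o(1))R/(\kappa n)$.

Conversely, for $L\ge L_c$ the reachable set contains an open subset of an $R$-dimensional manifold. Letting $\delta\to0$ in Lemma~\ref{lem:net} gives $\kappa'n\max\{L_c,C\}\ge R$ for every $\kappa'>\kappa$ and all large $n$. This proves the lower bound. For the HEA, $\kappa=4$ and $M_c=(4+o(1))nL_c$.
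\end{proof}

\section{Proof of Theorem 3}

In both regimes $L\to\infty$, $M=\Theta(nL)$, and $M/M_c=(1+o(1))L/L_c$.

\begin{proof}[Proof of part (i)]
By Theorem~\ref{thm:2}, $L\ge(1+\eps/2)2d/(\kappa n)$ for large $n$. Compute a state whose energy is within $\eta/2$ of the lowest eigenvalue of $H$. Then apply Theorem~\ref{thm:1}(ii) with error $\eta/4$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We use the following result~\cite{bglr}. For every constant $\gamma>1$, given a family $\mathcal{F}$ of nonempty sets that covers a finite universe, and an integer $k_0$, it is NP-hard to distinguish two cases. In the \textsc{yes} case, there is a cover with at most $k_0$ sets. In the \textsc{no} case, every cover has more than $\gamma k_0$ sets. Let $k$ be the number of pairs $(S,e)$ with $e\in S\in\mathcal{F}$. We may assume that $k$ is large.

\emph{Parameters.} Let $n$ be the smallest integer with $d^\eps\ge k^4$, so that $d=\poly(k)$. By Theorem~\ref{thm:2}, we can fix a rational $\kappa'>\kappa$ such that $\nu=\kappa'nL\le(2-\eps)d$ for all large $n$. Let $d'=2^{n'}\le d$ be the smallest power of two with
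\begin{equation}\label{eq:nu}
\nu\le(2-\eps)d' .
\end{equation}
Then $d'=\Theta(nL)=\Omega(d^\eps)$ and $n'\ge\eps n/2$. Let $\delta$ be a small constant power of two, fixed below. Choose $\gamma$ so that $e^{-\delta\gamma/2}\le\eps/10$. Put $\mu=d^{-\lceil30/\eps\rceil}$.

\emph{The Hamiltonian.} Consider the $d'$ basis states in which all but the first $n'$ qubits are zero. Let $m$ be the power of two in $[k^2,2k^2)$. Use $\log_2m$ of the qubits to divide these basis states into blocks $j=0,\dots,m-1$ of equal size, with $\ket0$ in block $0$.

For each $j\ge1$, form $\mathcal{F}_j$ by including each set of $\mathcal{F}$ independently with probability $\delta/(2k_0)$. For each $j\ge1$ and each pair $(S,e)$, choose a vector $x_{j,S,e}\in\mathbb{C}^{d'/m}$. The real and imaginary parts of all its entries are independent and uniform on $\{\mu,2\mu,\dots,1\}$.

Define a linear map $A$ from the vectors $w=(w_0,(w_{S,e}))\in\mathbb{C}^{k+1}$ to $\mathbb{C}^d$. Block $0$ of $Aw$ is $w$ padded with zeros, with $w_0$ the amplitude of $\ket0$. Block $j\ge1$ is
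\begin{equation}\label{eq:block}
\sum_{S\in\mathcal{F}_j}\sum_{e\in S}w_{S,e}\,x_{j,S,e},
\end{equation}
and all other amplitudes vanish. Then $\|w\|\le\|Aw\|\le d\|w\|$. Let $\Pi$ be the orthogonal projector onto the image under $A$ of the subspace
\begin{equation}\label{eq:constraint}
\Big\{w:\ \sum_{S\ni e}w_{S,e}=w_0\ \text{ for every element }e\Big\}.
\end{equation}
The reduction outputs
\begin{equation}
H=1-\Pi-\mu^2\ket0\!\bra0 .
\end{equation}
This matrix has entries in $\mathbb{Q}[i]$, satisfies $\|H\|\le1$, and is computed in time $\poly(k)$. Put $E_0=\mu^2d^{-3}$. We show that, with probability $1-o(1)$, the minimum loss is at most $-E_0$ in the \textsc{yes} case and greater than $-E_0/2$ in the \textsc{no} case.

\emph{The \textsc{yes} case.} Fix a cover with at most $k_0$ sets. Put $w_0=1$. For each $e$, put $w_{S,e}=1$ for one set $S\ni e$ in this cover, and set all other coordinates to zero. Then $w$ lies in the subspace~\eqref{eq:constraint} and $\|Aw\|^2\le d^3$. So the state $Aw/\|Aw\|$ has energy at most $-E_0$.

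Each $\mathcal{F}_j$ contains a set of the cover with probability at most $\delta/2$. By Hoeffding's inequality, with probability $1-o(1)$ the state is supported on at most $\delta m$ blocks. It is then obtained from a state on $n'-\log_2(1/\delta)$ qubits by permuting qubits and block labels. Round this number of qubits up to a multiple of $p$. By Theorem~\ref{thm:1}(ii) and Lemma~\ref{lem:rules}, the number of layers needed is
\begin{equation}
O(\delta d'/n')+m\poly(n)=O(\delta L/\eps)+o(L),
\end{equation}
where the implied constant does not depend on $\delta$. Fix $\delta$ so that this is at most $L/2$ for large $n$. After padding with the identity, the state is reachable at depth $L$.

\emph{The \textsc{no} case.} For a fixed cover, $\mathcal{F}_j$ contains none of its sets with probability at most $e^{-\delta\gamma/2}\le\eps/10$. There are at most $2^k$ covers, and $m\ge k^2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every cover shares a set with $\mathcal{F}_j$ for at least $(1-\eps/5)m$ values of $j$. Fix families $\mathcal{F}_j$ with this property.

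By Lemma~\ref{lem:net}, there is a set $\mathcal{N}$ of at most $(d^2/\mu)^\nu$ vectors such that every reachable state is within $\mu$ of $\mathcal{N}$, up to phase. Let $\mathcal{N}'$ be a $\mu$-net of the unit ball of $\mathbb{C}^{k+1}$, of size at most $(3/\mu)^{2k+2}$. Neither set depends on the vectors $x_{j,S,e}$.

Suppose that a reachable state $\psi$ has energy at most $-E_0/2$. Choose its phase so that it is within $\mu$ of some $\phi\in\mathcal{N}$. The form of $H$ gives
\begin{equation}
\|(1-\Pi)\psi\|\le\mu,\qquad|\langle0|\psi\rangle|^2\ge d^{-3}/2 .
\end{equation}
Write $\Pi\psi=Aw$ with $w$ in the subspace~\eqref{eq:constraint}. Then $\|w\|\le1$ and $|w_0|\ge d^{-2}$. So every element $e$ lies in a set $S$ with $|w_{S,e}|\ge d^{-2}/k\ge2d^{-3}$. Take $w'\in\mathcal{N}'$ within $\mu$ of $w$. Then the sets $S$ that have $|w'_{S,e}|\ge d^{-3}$ for some $e$ form a cover, and
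\begin{equation}\label{eq:close}
\|Aw'-\phi\|\le2d\mu .
\end{equation}

Now fix any $\phi\in\mathcal{N}$ and any $w'\in\mathcal{N}'$ with this covering property. The coordinates of $Aw'$ are independent. By Eq.~\eqref{eq:block}, at least $(1-\eps/5)d'$ of them contain a random entry with a coefficient of modulus at least $d^{-3}$. Conditional on the other entries, Eq.~\eqref{eq:close} confines that entry to a disc of radius $2d^4\mu$. This event has probability at most $(5d^4\mu)^2$. By a union bound and Eq.~\eqref{eq:nu}, the probability that such a state $\psi$ exists is at most
\begin{equation}
\Big(\frac{d^2}\mu\Big)^{\nu}\Big(\frac3\mu\Big)^{2k+2}(5d^4\mu)^{2(1-\eps/5)d'}\le d^{14d'}\mu^{\eps d'/2}\le d^{-d'} .
\end{equation}

\emph{Conclusion.} Take $\eta=d^{-C}$ with $C=2\lceil30/\eps\rceil+4$, so that $\eta\le E_0/4$. With probability $1-o(1)$, a solution of the training problem has loss at most $-3E_0/4$ in the \textsc{yes} case and greater than $-E_0/2$ in the \textsc{no} case. The loss can be evaluated to this precision in time $\poly(d)$, which decides the Set Cover instance.
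\end{proof}

\end{document}
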